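# The Derivative Cost of Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer completeness is the fraction of a target descent field captured by the best $q$ of $M$ source atoms. Its defining Gram matrix is built with $M$ Jacobian-vector products. We determine how far this count can be reduced in the worst case, allowing adaptive forward- and reverse-mode products, exact arithmetic, and unlimited other computation. Let $K=q\log(eM/q)$. Matching the quadratic gain of the best $q$ atoms to within $\varepsilon\le1/2$, with no limit on the number of atoms used, takes $\Theta(q+K/\log 2K)$ products whenever $1/\varepsilon$ is polynomial in $K$. This is $\Theta(q)$ for libraries of size polynomial in $q$. Nonadaptive methods need $\Theta(K)$ products at any fixed $\varepsilon\le1/10$. Measuring the same gain to within $\varepsilon\le1/50$ takes $\Theta(\min\{M,K/\varepsilon^2\})$ products, adaptive or not, provided $q\ge\log M$ or $\varepsilon\ge M^{-0.49}$. The results apply equally to sparse least squares in the two-sided matrix-vector model.

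## 1 Introduction

A library of fine-tuned models can be large, and examining one of its members on a new task requires a pass through the network. Anonymous (2026) scores such a library by projecting a target descent field onto the tangent fields of its atoms. The two inputs to this projection have very different costs. One reverse pass gives the correlation of every atom with the target, while the Gram matrix uses one forward-mode product per atom. How much of the second cost is necessary, either to obtain the gain that the library offers or to report its size?

Sketching gives a first answer. Mai et al. (2023) show that a random sketch with $O(K/\varepsilon^2)$ rows solves $q$-sparse least squares, where $K=q\log(eM/q)$, and each row costs one reverse pass. They also prove a matching lower bound for oblivious sketches with $q$-sparse output. That bound does not cover iterative methods, which choose each product after seeing the last, multiply on both sides, and may use more than $q$ atoms.

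Lower bounds for iterative methods are known for rank testing (Sun et al., 2019), principal components (Simchowitz et al., 2018), dense linear systems (Braverman et al., 2020; Dereziński et al., 2026), and matrix approximation from a finite family (Amsel et al., 2025). The dense results give a lower bound of order $q$ at best, with no dependence on library size. We know of no earlier tight bound for sparse least squares in this model. Adaptivity is known to help in sparse recovery (Indyk et al., 2011), but there the design is known and the signal is hidden. Here the roles are reversed.

We make three contributions. First, we show that realizing the sparse gain takes $\Theta(q+K/\log2K)$ products when $\varepsilon\le1/2$ is at least inverse polynomial in $K$. The upper bound falls below the entropy $K$ of the set of supports. Second, we show that this saving requires adaptivity. Third, we show that adaptivity saves nothing in measuring completeness to accuracy $\varepsilon\le1/50$, provided $q\ge\log M$ or $\varepsilon\ge M^{-0.49}$. The last result rests on a testing inequality for adaptively queried spiked Gaussian matrices that holds for any prior on the spike. All proofs are in the appendix.

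## 2 Transfer Geometry Through Derivative Products

We follow the setup of Anonymous (2026). On fit observation $i\in[n]$, let $\phi_{ie}$ be the tangent field of atom $e\in[M]$, let $W_i$ be the loss curvature, and let $g_i$ be the score. Stack the vectors $n^{-1/2}W_i^{1/2}\phi_{ie}$ into column $e$ of a matrix $Z$. Stack the vectors $-n^{-1/2}(W_i^\dagger)^{1/2}g_i$ into $y$. Then $Z^\top Z$ is the unshrunk empirical Gram matrix and $Z^\top y$ is the source-target signal.

The vector $y$ requires no derivative product, and we scale it to unit length. For $1\le q\le M$, define
$$
\mathcal G(a)=1-\|y-Za\|^2,\qquad 
\chi_q=\max_{\|a\|_0\le q}\mathcal G(a)=\max_{\|a\|_0\le q}\frac{\langle y,Za\rangle^2}{\|Za\|^2},\tag{2.1}
$$
with $0/0=0$. The unstabilized diagnostic of Anonymous (2026) has the same numerator. Before clipping, it differs from $\chi_q$ by a normalizing factor that does not involve $Z$.

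An algorithm knows $y$ and accesses $Z$ through two operations. A *forward product* $a\mapsto Za$ is a Jacobian-vector product along the combined update. A *reverse product* $w\mapsto Z^\top w$ is a backward pass followed by inner products with the stored atoms. We consider three tasks.

- **Realization:** return any $a\in\mathbb R^M$ with $\mathcal G(a)\ge\chi_q-\varepsilon$.
- **Selection:** return at most $q$ atoms whose span has gain at least $\chi_q-\varepsilon$.
- **Measurement:** return a number within $\varepsilon$ of $\chi_q$.

Let $Q_{\rm real}$, $Q_{\rm sel}$ and $Q_{\rm meas}$ be the least numbers of products with which a randomized algorithm solves these tasks with probability at least $2/3$ on every $(Z,y)$. The number of rows is unrestricted. Each quantity is at most $M$, since $M$ forward products reveal $Z$. Throughout, $K=q\log(eM/q)$, so $\max\{q,\log M\}\le K\le M$. The letters $c,C$ denote positive universal constants, which we do not optimize.

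**Remark 2.1.** *Every pair $(Z,y)$ with $N$ rows arises from a transfer problem with a single labeled input. Take $N+1$ classes, zero base logits, logits linear in $M$ parameters, and the coordinate vectors as atoms. The curvature is then a multiple of the identity on centered logits. Identify $\mathbb R^N$ isometrically with that space so that $y$ is the normalized descent direction, and choose the Jacobian to give $Z$. In this model a logit evaluation is one forward product, and a loss gradient is one product of each kind. The lower bounds therefore also cover black-box fine-tuning and per-example gradients.*

## 3 Transfer from Coarse Sketches

A Gaussian sketch with $O(q+K/\log B)$ rows is too small to estimate the norms of all sparse combinations. It does, however, shrink none of them by more than a factor $O(B)$. This is enough to describe a set of sparse combinations that contains the best one and has controlled diameter. Frank-Wolfe iterations then optimize over the convex hull of that set using exact gradients.

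The sketch becomes cheaper as $B$ grows, while the iterations cost a power of $B$. Taking $B$ to be a small power of $K$ makes the iterations negligible. Set
$$
B=(2K)^{1/8},\quad k=2q+\Big\lceil\frac{2K+2}{\log B}\Big\rceil,\quad L=\lceil8000B^6\rceil,\quad J=\Big\lceil\frac{\log(1/\varepsilon)}{2\log B}\Big\rceil .
$$

**Algorithm 1** Realizing the sparse gain

**Require:** $y$, $q$, $\varepsilon$, and product access to $Z$.

1. Set $u_0=0$. For $j=1,\dots,J$, perform steps 2–4.
2. Draw a fresh standard Gaussian matrix $S$ with $k$ rows. Obtain $SZ$ with $k$ reverse products.
3. Define $\mathcal K_j=\{a:\|a\|_0\le q,\ \|S(Za-u_{j-1})\|\le2B\sqrt k\,B^{-(j-1)}\}$.
4. Starting from any point of $Z\mathcal K_j$, run $L$ Frank-Wolfe steps for $\|y-u\|^2$ over $\operatorname{conv}(Z\mathcal K_j)$. Call the result $u_j$.
5. **Return** the coefficients of the $u_j$ closest to $y$.

At an iterate $u$, one reverse product gives $Z^\top(y-u)$. Maximizing this linear functional over $\mathcal K_j$ needs no further access to $Z$, and one forward product gives the new vertex. If $\mathcal K_j$ is empty or no maximizer exists, the algorithm goes to step 5. The maximization searches over supports, so we claim efficiency only in the number of products.

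## 4 Theoretical Properties

We begin with realization, for which the upper and lower bounds agree whenever the accuracy is inverse polynomial in $K$.

**Theorem 4.1.** *For all $1\le q\le M$ and $0<\varepsilon\le1/2$,*
$$
c\Big(q+\frac K{\log2K}\Big)\le Q_{\rm real}\le C\Big(q+\frac K{\log2K}\Big)\Big(1+\frac{\log(1/\varepsilon)}{\log2K}\Big).
$$
*The lower bound also holds for distinguishing $\chi_q\ge0.99$ from $\chi_M\le0.01$.*

When $M$ and $1/\varepsilon$ are polynomial in $q$, the cost is $\Theta(q)$. An unknown support then costs only a constant factor more than a known one. The second term matters for larger libraries: at $q=1$ and fixed accuracy, the cost is $\Theta(\log M/\log\log M)$ as $M\to\infty$.

Algorithm 1 is sequential. The next result shows that a method which fixes its products in advance cannot achieve the same saving.

**Proposition 4.2.** *For $\varepsilon\le1/10$, any realization algorithm whose product vectors do not depend on earlier answers needs at least $cK$ products. For fixed $\varepsilon$, $O(K)$ such products suffice.*

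Algorithm 1 reaches a gain of at least $\chi_q-\varepsilon$ without determining $\chi_q$, because its output may do better than every $q$-sparse combination. Determining $\chi_q$ is more expensive.

**Theorem 4.3.** *Let $1\le q\le M$ and $0<\varepsilon\le1/50$. If $q\ge\log M$ or $\varepsilon\ge M^{-0.49}$, then*
$$
c\min\{M,K/\varepsilon^2\}\le Q_{\rm meas}\le C\min\{M,K/\varepsilon^2\}.
$$
*The upper bound is attained nonadaptively. If also $M\ge C_0q$ for a universal constant $C_0$, the same bounds hold for $Q_{\rm sel}$.*

The upper bound is that of Mai et al. (2023), and the lower bound is the new part. For $q\ge\log M$, it shows that the $M$ products of Anonymous (2026) are optimal in order exactly when $\varepsilon=O(\sqrt{K/M})$. For example, take $M=q^2$ and $\varepsilon=q^{-1/2}$ with $q$ large. Realizing the gain costs $\Theta(\sqrt M)$ products, whereas measuring it costs $\Theta(M)$.

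Theorem 4.3 follows from a general bound on what adaptive products can learn about a covariance spike.

**Proposition 4.4.** *Let $\pi$ be a law on unit vectors of $\mathbb R^d$, and let $0<\tau\le1/2$, $0<\delta<1$ and $t\le N$. Under $\mathbb P_0$, let $\Gamma\in\mathbb R^{N\times d}$ be standard Gaussian. Under $\mathbb P_1$, draw $v\sim\pi$ and give $\Gamma$ independent $\mathcal N(0,I-\tau vv^\top)$ rows. For independent $v,v'\sim\pi$, put $\rho=\langle v,v'\rangle$ and*
$$
\psi(\rho)=\tau^2\min\{N\rho^2,(t+2\delta N)|\rho|\},\qquad \Xi=\mathbb E\,\rho^2e^{\psi(\rho)}.
$$
*For any test using $t$ adaptive products with $\Gamma$ or $\Gamma^\top$, the acceptance probabilities under $\mathbb P_0$ and $\mathbb P_1$ differ by at most $(\sqrt t/\delta+\tau\sqrt N)\sqrt\Xi$.*

The second entry in the minimum replaces the sample size $N$ by $t+2\delta N$. The bound can therefore be small even when the full matrix reveals the spike.

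## 5 Concluding Remarks

In the ranges above, obtaining the sparse gain is cheaper than measuring it, and only the former benefits from adaptivity. These are worst-case statements about the quadratic geometry on the fit sample. They do not address generalization, tangent error, or running time. Two ranges remain open: realization when $\varepsilon$ is smaller than every inverse power of $K$, and measurement when both $q<\log M$ and $\varepsilon<M^{-0.49}$.

## References

Amsel, N., Avi, P., Chen, T., Duman Keles, F., Hegde, C., Musco, C., Musco, C., and Persson, D. (2025). Query efficient structured matrix learning. *arXiv:2507.19290*.

Anonymous (2026). The geometry of transfer. *ICLR 2027 submission*.

Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 64(7).

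Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *Conference on Learning Theory*.

Cai, T. T., Ma, Z., and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, 161.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Dereziński, M., Epperly, E. N., and Meyer, R. A. (2026). The matrix-vector complexity of $Ax=b$. *arXiv:2602.04842*.

Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*, 53(2).

Indyk, P., Price, E., and Woodruff, D. P. (2011). On the power of adaptivity in sparse recovery. *Symposium on Foundations of Computer Science*.

Jaggi, M. (2013). Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *International Conference on Machine Learning*.

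Mai, T., Munteanu, A., Musco, C., Rao, A. B., Schwiegelshohn, C., and Woodruff, D. P. (2023). Optimal sketching bounds for sparse linear regression. *arXiv:2304.02261*.

Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *arXiv:1804.01221*.

Sun, X., Woodruff, D. P., Yang, G., and Zhang, J. (2019). Querying a matrix through matrix-vector products. *arXiv:1906.05736*.

# Appendix

## A Theoretical Details and Proofs

We use five standard facts. In the first two, $H$ is a standard Gaussian $k\times r$ matrix with $r\le k$, and $s>0$.

**(F1)** Each of $\sigma_{\min}(H)\ge\sqrt k-\sqrt r-s$ and $\|H\|\le\sqrt k+\sqrt r+s$ fails with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). The same is true of $\|g\|\le\sqrt k+s$ for $g\sim\mathcal N(0,I_k)$.

**(F2)** For $r\ge2$, $\mathbb P\{\sigma_{\min}(H)\le s\}\le\{e\sqrt k\,s/(k-r+1)\}^{k-r+1}$ (Halko et al., 2011, Proposition A.3).

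**(F3)** Over a compact convex set of diameter $\Delta$, $L$ Frank-Wolfe steps minimize $\|y-u\|^2$ to within $4\Delta^2/(L+2)$ (Jaggi, 2013, Theorem 1).

**(F4)** A Gaussian sketch $S$ with $O(K/\varepsilon^2)$ rows preserves $\|Za-y\|$ within a factor $1\pm\varepsilon$ for all $q$-sparse $a$, with probability at least $2/3$ (Mai et al., 2023, Theorem 7).

**(F5)** Suppose linear functionals of a standard Gaussian vector are observed, each chosen from the earlier answers. Given the answers, the component orthogonal to these functionals is standard Gaussian on that orthogonal complement.

In the lower bounds we condition on the random seed, so algorithms are deterministic. Realization and measurement each need at least one product. Indeed, no fixed $a$ has positive gain for both $Z$ and $-Z$, and $\chi_q$ can be $0$ or $1$. This settles every case in which the claimed lower bound is at most a constant.

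### A.1 Analysis of Algorithm 1

*Proof of the upper bound in Theorem 4.1.* If $J>e^K$, then $J>M$, and $M$ forward products already meet the bound. Assume $J\le e^K$. Write $f(u)=\|y-u\|^2$. Let $x^\star=Za^\star$ be a best $q$-sparse fit and $f^\star=f(x^\star)=1-\chi_q$.

Call stage $j$ good if both of the following hold:

1. $\|S(x^\star-u_{j-1})\|\le2B\sqrt k\,\|x^\star-u_{j-1}\|$.
2. $\|Sz\|\ge\sqrt k\,\|z\|/(2eB)$ for every $z$ in the span of $u_{j-1}$ and any $q$ columns of $Z$.

The matrix $S$ is independent of $u_{j-1}$. By (F1), condition 1 fails with probability at most $e^{-kB^2/2}\le B^{-k}$. For condition 2, apply (F2) with $r=q+1$; a span of smaller dimension only increases the least singular value. Since $k\ge2q$, each span fails with probability at most $B^{-(k-q)}$, and there are at most $e^K$ spans. A stage thus fails with probability at most $2e^{-K-2}$. All stages are good with probability at least $1-2e^{-2}>2/3$.

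Suppose stage $j$ is good and $\|x^\star-u_{j-1}\|\le R$, where $R=B^{-(j-1)}$. The latter holds for $j=1$ because $\|x^\star\|\le1$. Condition 1 gives $a^\star\in\mathcal K_j$. Condition 2 places the closed set $Z\mathcal K_j$ within distance $4eB^2R$ of $u_{j-1}$.

Let $\hat u$ be the projection of $y$ onto $\operatorname{conv}(Z\mathcal K_j)$. By (F3),
$$
f(u_j)-f(\hat u)\le\frac{4(22B^2R)^2}{L}\le\frac{R^2}{4B^2}.
$$
In particular, $f(u_j)\le f^\star+B^{-2j}$.

Every $u$ in the convex hull satisfies $\|u-\hat u\|^2\le f(u)-f(\hat u)$. If $f(u_j)>f^\star$, this inequality puts both $u_j$ and $x^\star$ within $R/(2B)$ of $\hat u$. Then $\|x^\star-u_j\|\le B^{-j}$, and the induction continues.

Hence either some $u_j$ has $f(u_j)\le f^\star$, or $f(u_J)\le f^\star+B^{-2J}\le f^\star+\varepsilon$. Each stage uses $k+2L+1=O(q+K/\log2K)$ products, and $J\le1+4\log(1/\varepsilon)/\log2K$. $\square$

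### A.2 Dense Systems Inside a Sparse Library

The realization lower bounds embed a dense problem in the library, in dimension possibly much larger than $q$. Amsel et al. (2025) use nets for a related reduction in matrix approximation.

**Lemma A.1.** *Let $0<h\le1$ and $p\le\{q+K/\log(3/h)\}/6$. There is a matrix $E\in\mathbb R^{p\times M}$ such that every $x\in\mathbb R^p$ has a $q$-sparse $a$ with $\|Ea-x\|\le h\|x\|$.*

*Proof.* Put $z=\log(M/q)/\log(3/h)$ and $\ell=\max\{1,\lfloor z\rfloor\}$. Then $\ell\ge(1+z)/3$ and $p\le q(2+z)/6\le q\ell$.

If $\ell=1$, use the coordinate vectors. Otherwise, split the coordinates into at most $q$ blocks of size at most $\ell$. In each block take an $h$-net of the unit sphere with at most $(3/h)^\ell\le M/q$ points. Let $E$ list these points, padded with zero columns. Approximate each block of $x$ by its norm times the net point nearest its direction. $\square$

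Lemma A.1 needs only inverse-polynomial precision to accommodate dimension of order $q+K/\log2K$. We next show that a nearly singular matrix of this dimension is hard to recognize. The deflation in the proof is the standard one of Braverman et al. (2020), and the statement is a variant of the rank-testing bound of Sun et al. (2019).

**Lemma A.2.** *Let $d\ge200$ and $0<\alpha<1$. Let $\mathbb P_0$ be the standard Gaussian law on $d\times d$ matrices, and let $d\mathbb P_\alpha\propto|\det\Gamma|^{-\alpha}d\mathbb P_0$. The answers to $t\le d/200$ adaptive products have laws within $0.06$ in total variation under $\mathbb P_0$ and $\mathbb P_\alpha$. Moreover, under $\mathbb P_\alpha$, $\sigma_{\min}(\Gamma)\to0$ in probability as $\alpha\uparrow1$.*

*Proof.* We reveal more than the algorithm requests. After $j$ steps, maintain $j$-dimensional subspaces $U,V$ such that $\Gamma P_U$ and $P_V\Gamma$ are known. The unknown block is $\Gamma_j=P_{V^\perp}\Gamma|_{U^\perp}$.

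A forward product reduces to $\Gamma_ja$ for a unit vector $a\in U^\perp$. Reveal $R_j=\|\Gamma_ja\|$, $w=\Gamma_ja/R_j$ and $\Gamma_j^\top w$. Then add $a$ to $U$ and $w$ to $V$. Treat reverse products symmetrically.

In the corresponding bases $\Gamma_j$ is block triangular, so $|\det\Gamma_j|=R_j|\det\Gamma_{j+1}|$. Under $\mathbb P_0$, (F5) shows that each $\Gamma_j$ is standard Gaussian given the past. Thus the $R_j$ are independent chi variables with $d-j$ degrees of freedom. The likelihood ratio of everything revealed is
$$
\prod_{j<t}\frac{R_j^{-\alpha}}{\mathbb E_0R_j^{-\alpha}}.
$$

For a chi variable $R$ with $k>2$ degrees of freedom, Jensen's inequality gives $\mathbb ER^{-2\alpha}\le(k-2)^{-\alpha}$ and $\mathbb ER^{-\alpha}\ge k^{-\alpha/2}$. The likelihood ratio therefore has second moment at most $\exp\{2t/(d-t-1)\}\le1.011$. This proves the first claim.

Now run the deflation for all $d$ steps. Under $\mathbb P_\alpha$, $|\det\Gamma|$ is a product of independent chi variables with $1-\alpha,\dots,d-\alpha$ degrees of freedom. As $\alpha\uparrow1$, the first tends to zero in probability and the others remain tight. Finally, $\sigma_{\min}(\Gamma)\le|\det\Gamma|^{1/d}$. $\square$

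*Proof of the lower bound in Theorem 4.1.* Set
$$
h=10^{-8}K^{-3},\qquad d=\Big\lfloor\frac{q+K/\log(3/h)}6\Big\rfloor\le K,\qquad \beta=10^{-3}d^{-3/2}.
$$
We may assume $d\ge400$, and then $d\ge c(q+K/\log2K)$. With $E$ from Lemma A.1 for $p=d$, define
$$
Z=\begin{pmatrix}\beta e_1^\top\\ \Gamma\end{pmatrix}E,\qquad y=e_1\in\mathbb R^{1+d}.
$$
One product with $\Gamma$ or $\Gamma^\top$ simulates a product with $Z$ or $Z^\top$. For $x=Ea$, the ratio in (2.1) equals $\beta^2x_1^2/(\beta^2x_1^2+\|\Gamma x\|^2)$.

Under $\mathbb P_0$, the distance from each row of $\Gamma$ to the span of the others is distributed as $|\mathcal N(0,1)|$. With probability at least $0.99$, all these distances exceed $1/(100d)$. Their reciprocals are the column norms of $\Gamma^{-1}$, so $\sigma_{\min}(\Gamma)\ge1/(100d^{3/2})=10\beta$. Hence $\chi_M\le0.01$.

Under $\mathbb P_\alpha$, let $x^\star$ be a least right singular vector of $\Gamma$. For $\alpha$ close enough to $1$, each of the following has probability at least $0.99$:

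- $\|\Gamma x^\star\|\le hd$, by Lemma A.2.
- $\|\Gamma\|_F\le10d$, since homogeneity of the determinant makes $\|\Gamma\|_F^2$ chi-squared with $d^2-\alpha d$ degrees of freedom.
- $|x^\star_1|\ge1/(100\sqrt d)$, since rotational invariance makes $x^\star$ uniform up to sign.

On their intersection, choose a $q$-sparse $a$ with $x=Ea$ within $h$ of $x^\star$. Then $|x_1|\ge1/(200\sqrt d)$ and $\|\Gamma x\|\le11hd\le\beta|x_1|/10$. Hence $\chi_q\ge0.99$.

A test distinguishing the two cases with probability $2/3$ would have acceptance probabilities differing by at least $1/3-0.04$. By Lemma A.2 it needs more than $d/200$ products. A realization algorithm gives such a test after one more forward product, because a successful output has gain at least $0.49$ when $\chi_q\ge0.99$. $\square$

For nonadaptive algorithms a well-conditioned system is already hard. A net of constant precision then suffices, and the dimension can be of order $K$.

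*Proof of Proposition 4.2.* The upper bound follows from (F4) by minimizing the sketched residual.

For the lower bound, apply Lemma A.1 with $h=1/100$ and $p=2d$, where $d\ge cK$ may be assumed large. Let $Z=\Gamma E$ with $\Gamma$ standard Gaussian of size $d\times2d$, and let $y=e_1$.

Suppose at most $\gamma d$ products are used, for a small constant $\gamma$. Their answers are determined by $\Gamma P_U$ and $P_V\Gamma$, where $U,V$ are fixed subspaces of dimension at most $\gamma d+1$ and $y\in V$. By (F1), with probability at least $0.99$:

- the singular values of $\Gamma$ lie in $[0.4\sqrt d,\,2.5\sqrt d]$;
- $\|\Gamma^\top y\|^2\le2.1d$;
- $\|P_{V^\perp}\Gamma u\|^2\ge0.95d\|u\|^2$ for all $u\in U$.

Approximating $\Gamma^\dagger y$ by Lemma A.1 leaves a residual of at most $6.25h$. Thus $\chi_q\ge0.99$.

Let $a$ be the output and $x=Ea$. Given the revealed information, (F5) gives
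$$
P_{V^\perp}\Gamma x=b+\|P_{U^\perp}x\|\,g,\qquad b=P_{V^\perp}\Gamma P_Ux,
$$
where $g$ is standard Gaussian on $V^\perp$. With conditional probability at least $0.99$, $|\langle b,g\rangle|\le3\|b\|$ and $\|g\|^2\ge0.95d$. For large $d$, expanding the square gives $\|P_{V^\perp}\Gamma x\|^2\ge0.9d\|x\|^2$.

Since $y\in V$ and $\langle y,\Gamma x\rangle^2\le2.1d\|x\|^2$,
$$
\mathcal G(a)\le\frac{\langle y,\Gamma x\rangle^2}{\langle y,\Gamma x\rangle^2+0.9d\|x\|^2}\le0.7 .
$$
The algorithm therefore succeeds with probability at most $0.02$. $\square$

### A.3 Adaptive Detection and the Measurement Bound

We stop the likelihood ratio just before the forward products align with the spike. Simchowitz et al. (2018) truncate likelihood ratios on such alignments in the spiked Wigner model. Here one second moment bounds both the stopped ratio and the probability of stopping. The latter step adapts the passage from second moments to non-recovery in Banks et al. (2018).

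*Proof of Proposition 4.4.* Start from $U_0=\{0\}$ and $V_0=\{0\}$. A reverse product with $w$ adds $w$ to $V$. A forward product with $a$ adds $a$ to $U$ and $\Gamma a$ to $V$. After step $j$, reveal $P_{V_j}\Gamma$, and let $\mathcal F_j$ contain everything revealed so far.

Both subspaces have dimension at most $j$. Also $\Gamma U_j\subset V_j$, and $U_{j+1}$ is $\mathcal F_j$-measurable.

*The likelihood ratio.* Under $\mathbb P_0$ and given $\mathcal F_j$, (F5) shows that $\Gamma$ equals $P_{V_j}\Gamma$ plus a standard Gaussian block mapping $U_j^\perp$ to $V_j^\perp$. For $\Omega\succeq I$, consider the law with independent $\mathcal N(0,\Omega^{-1})$ rows. Integrating out the unknown block, its likelihood ratio on $\mathcal F_j$ is the $\mathbb P_0$-martingale
$$
\Lambda_j(\Omega)=\frac{(\det\Omega)^{N/2}\exp\{-\tfrac12\operatorname{tr}(P_{V_j}\Gamma(\Omega-I)\Gamma^\top)\}}{\det\{I+P_{U_j^\perp}(\Omega-I)P_{U_j^\perp}\}^{(N-\dim V_j)/2}}.\tag{A.1}
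$$

Put $\omega=\tau/(1-\tau)$ and $\Omega_v=I+\omega vv^\top$, so that $\Omega_v^{-1}=I-\tau vv^\top$. Write $\mathbb P_v$ for the corresponding law. Define
$$
s_v=\max\{j\le t:\|P_{U_j}v\|^2\le\delta\},\qquad X_v=\Lambda_{s_v}(\Omega_v).
$$
The subspaces are nested and $U_{j+1}$ is $\mathcal F_j$-measurable, so $s_v$ is a stopping time. In particular, $\mathbb E_0X_v=1$.

*Two spikes.* Fix $v,v'$. Let $s=\min\{s_v,s_{v'}\}$, and let $w,w'$ be the projections of $v,v'$ onto $U_s^\perp$. Then $|\langle w,w'\rangle|\ge\rho_-:=(|\rho|-\delta)_+$.

Set $\Omega_{vv'}=I+\omega(vv^\top+v'v'^\top)$. In (A.1) the exponential factors multiply, and the determinants are of order two. This gives $\Lambda_s(\Omega_v)\Lambda_s(\Omega_{v'})=\Lambda_s(\Omega_{vv'})\,R$, where
$$
R=(1-\tau^2\rho^2)^{-N/2}\left\{1-\frac{\omega^2\langle w,w'\rangle^2}{(1+\omega\|w\|^2)(1+\omega\|w'\|^2)}\right\}^{(N-\dim V_s)/2}.
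$$
Let $F(x)=-\frac12\log(1-\tau^2x)$, for which $0\le F'\le\tau^2$ on $[0,1]$. Since $\|w\|,\|w'\|\le1$ and $\dim V_s\le t$,
$$
\log R\le NF(\rho^2)-(N-t)F(\rho_-^2)=tF(\rho^2)+(N-t)\{F(\rho^2)-F(\rho_-^2)\}.
$$
The first form is at most $\tau^2N\rho^2$. The second is at most $\tau^2(t+2\delta N)|\rho|$, because $\rho^2-\rho_-^2\le2\delta|\rho|$. Thus $R\le e^{\psi(\rho)}$.

At time $s$, one of $X_v,X_{v'}$ is already determined. Optional stopping for the other, and then for $\Lambda(\Omega_{vv'})$, yields
$$
\mathbb E_0X_vX_{v'}=\mathbb E_0\Lambda_s(\Omega_v)\Lambda_s(\Omega_{v'})\le e^{\psi(\rho)}.\tag{A.2}
$$

*Stopping is unlikely.* The event $\{s_v<t\}$ belongs to $\mathcal F_{s_v}$ and equals $\{v^\top P_{U_t}v>\delta\}$. By a change of measure and Cauchy-Schwarz,
$$
\begin{aligned}
\mathbb E_{v\sim\pi}\mathbb P_v(s_v<t)&\le\delta^{-1}\,\mathbb E_0\big\langle P_{U_t},\ \mathbb E_{v\sim\pi}X_vvv^\top\big\rangle_F\\
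&\le\delta^{-1}\sqrt t\,\big(\mathbb E_{v,v'}\,\rho^2\,\mathbb E_0X_vX_{v'}\big)^{1/2}\le\delta^{-1}\sqrt{t\,\Xi}.
\end{aligned}
$$

*Conclusion.* Let $\bar X=\mathbb E_{v\sim\pi}X_v$. By (A.2) and $e^\psi-1\le\psi e^\psi$, we have $\operatorname{Var}_0\bar X\le\tau^2N\,\Xi$. Every event $\mathcal E\in\mathcal F_t$ satisfies
$$
\mathbb P_v(\mathcal E)\le\mathbb P_v(s_v<t)+\mathbb E_0X_v\mathbf 1_{\mathcal E}.
$$
Averaging over $v$ gives $\mathbb P_1(\mathcal E)-\mathbb P_0(\mathcal E)\le\delta^{-1}\sqrt{t\,\Xi}+\tau\sqrt{N\Xi}$. Applying this also to the complement of $\mathcal E$ completes the proof. $\square$

It remains to evaluate $\Xi$ for a sparse prior. Split $d=qm$ coordinates into $q$ blocks of size $m$. In each block, independently, let $v$ have one entry $\pm q^{-1/2}$ with uniform position and sign. The next lemma is a weighted version of the overlap calculation used for independent samples by Cai et al. (2015).

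**Lemma A.3.** *Let $A\ge1$ and $m\ge(16A)^2$. For $0\le j\le q$, put $\Psi(j)=\min\{Aj^2/q,\ j/200\}\log m$. Under this prior,*
$$
\mathbb E\,\rho^2e^{\Psi(q|\rho|)}\le C\kappa/d,\qquad \kappa=m^{\min\{4A/q,\ 0.01\}}.
$$

*Proof.* The variable $H=q\rho$ is a sum of $q$ independent symmetric variables in $\{-1,0,1\}$. Its variance is $\mu=q/m$. Bennett's inequality gives
$$
\mathbb P(|H|\ge j)\le2e^{-I(j)},\qquad I(j)=\tfrac j2\log(1+j/\mu).
$$

We claim that $\Psi\le I/4$. With $x=j/q$, this says $\min\{Ax,1/200\}\log m\le\frac18\log(1+mx)$. For $x\ge m^{-1/2}$, the right side is at least $\frac1{16}\log m$. For smaller $x$, concavity makes it at least $\frac1{16}x\sqrt m\log m\ge Ax\log m$. The claim follows.

If $\mu\ge1$, integrating the tail gives $\mathbb Ee^{2\Psi(|H|)}\le\mathbb Ee^{I(|H|)/2}\le3$. Also $\mathbb EH^4\le\mu+3\mu^2$. By Cauchy-Schwarz, $\mathbb EH^2e^{\Psi(|H|)}\le4\mu$.

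If $\mu<1$, the values $|H|\le2$ contribute at most $\kappa\mu$. The remaining values contribute at most $2\sum_{j\ge3}j^2(\mu/j)^{3j/8}\le C\mu$.

In either case, dividing by $q^2$ proves the lemma. $\square$

We now turn the spike into a change in completeness. Following Mai et al. (2023), we use a row of ones to make equal coefficients favorable. We include each atom with both signs so that the prior can be symmetric.

*Proof of Theorem 4.3.* For the upper bounds, use (F4) with accuracy a small multiple of $\varepsilon$, or use $M$ forward products.

For the lower bound, let $m=\lfloor M/(2q)\rfloor$ and let $m_0$ be a large universal constant. If $m<m_0$, the last assertion of Theorem 4.1 gives $Q_{\rm meas}\ge cq\ge c'M$. Otherwise set
$$
d=qm,\qquad N=\lceil16q\log m/\varepsilon^2\rceil,\qquad \tau=21\varepsilon .
$$

*The library.* For $a=(a_+,a_-)\in\mathbb R^{2d}$, define
$$
Za=\Big(\frac{\mathbf 1^\top a}{\sqrt q},\ \frac{a_++a_-}{\sqrt2},\ \frac{\Gamma(a_+-a_-)}{\sqrt{2N}}\Big),\qquad y=(1,0,0).
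$$
Pad with zero atoms to reach $M$. One product with $\Gamma$ or $\Gamma^\top$ simulates each product with $Z$ or $Z^\top$. Write $\ell(a)$ for the first component and $D(a)$ for the squared norm of the rest. The ratio in (2.1) is then $\ell^2/(\ell^2+D)$.

Under $\mathbb P_0$, apply (F1) to each of the at most $(em)^q$ supports. With probability at least $0.99$, $\|\Gamma x\|^2\ge(1-\varepsilon)N\|x\|^2$ for all $q$-sparse $x$. Every $q$-sparse $a$ then has $D(a)\ge(1-\varepsilon)\|a\|^2$ and $\ell(a)^2\le\|a\|^2$. Hence
$$
\chi_q\le\frac1{2-\varepsilon}\le\frac12+\frac\varepsilon3 .
$$

Under $\mathbb P_1$ with the sparse prior above, take $a_+,a_-$ to be the positive and negative parts of $v$. Then $\ell(a)=1$. By Chebyshev's inequality, $\|\Gamma v\|^2\le(1-\tau)(1+\varepsilon)N$ with probability at least $0.99$. On this event $D(a)\le1-10\varepsilon$, so
$$
\chi_q\ge\frac1{2-10\varepsilon}\ge\frac12+\frac{5\varepsilon}2 .
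$$
The two ranges are more than $2\varepsilon$ apart. A measurement algorithm thus gives a test whose acceptance probabilities differ by at least $0.3$.

*Indistinguishability.* With $A=7500$, we have $\tau^2N\le Aq\log m$. Choose $\delta=1/(800A)$, and suppose $\tau^2t\le q\log m/400$. Then $t\le N$ and $\psi(\rho)\le\Psi(q|\rho|)$.

By Proposition 4.4 and Lemma A.3, the acceptance probabilities differ by at most
$$
C\Big(\sqrt{\kappa t/d}+\sqrt{\kappa\log m/m}\Big).
$$
Since $\kappa\le m^{0.01}$, this is below $0.3$ when $m_0$ is large and $t\le cd/\kappa$. As $d\ge M/4$ and $q\log m\ge cK$, we conclude that
$$
Q_{\rm meas}\ge c\min\{K/\varepsilon^2,\ M/\kappa\}.
$$

If $q\ge\log M$, then $\kappa\le e^{4A}$. If $q<\log M$ and $\varepsilon\ge M^{-0.49}$, then $K/\varepsilon^2\le M^{0.98}\log^2(eM)\le CM/\kappa$. In both cases the stated bound follows.

Finally, $q$ forward products determine the gain of a selected span, so $Q_{\rm sel}\ge Q_{\rm meas}-q$. When $M/q$ exceeds a large universal constant, $q$ is at most half the lower bound just proved. This gives the claim for selection. $\square$
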